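# Characterizing the Displacement Losses That Recover the True Distribution in Trajectory Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative trajectory predictors are usually trained and ranked by the distances between their samples and the observed future. The best known example, the variety or Minimum over N (MoN) loss, does not favor the true distribution. We determine all losses of this kind that do. The loss may be any measurable function of the joint law of the per-step displacement errors, so it may use infinitely many samples. In two or more spatial dimensions, the truth always minimizes such a loss if and only if the loss is a composite negative log likelihood. If smaller errors are never penalized, only marginal log likelihoods remain. We also find all such losses whose minimizer can be corrected by raising it to a fixed power. They form a finite-dimensional family for every power except 2. No nonconstant loss with a fixed number of samples belongs to any of these families. Finally, the best bounded monotone metric with $N$ samples can be gamed by a fraction $(1+o(1))/(\mathrm e\log N)$ of its range.

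## 1. Introduction

A robot that moves among people needs a probability distribution over their future motion, because one past is compatible with many futures. Generative models represent this distribution by samples, and they are mostly judged by how far the samples land from the observed trajectory. Average and final displacement error, miss rate and the MoN loss [1, 2] all work in this way.

Thiede and Brahma [3] asked whether a model trained with MoN learns the true density. They argued that it learns approximately the square root, and they proposed two remedies. One is to evaluate with marginal log likelihoods as well. The other is to raise the learned density to a power. Their analysis concerns one loss and leaves the design question open. Which ways of turning displacement errors into a loss lead to the truth, either directly or after such a correction?

This paper gives the complete list. Section 3 shows that the losses leading directly to the truth are the composite likelihoods. Section 4 deduces that marginal log likelihoods, which [3] recommends on practical grounds, are the only choice once smaller errors must be preferred. Section 5 treats every correcting power and rules out all losses with finitely many samples. Section 6 determines how nearly a benchmark with $N$ samples can escape this obstruction.

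## 2. Related work

MoN was introduced for point cloud generation in [1] and brought to trajectories in [2]. Its behavior for large $N$ belongs to the theory of random quantization [4, 5]. For a true density $p$ on $\mathbb R^D$, that theory gives the exponent $D/(D+1)$, which is the square root of [3] when $D=1$. Shahroudi, Lepson and Kull [6] showed that MoN metrics are not strictly proper and recommended the energy score. These works examine particular losses.

The closest general results concern proper scoring rules, surveyed in [7, 8]. Bernardo [9] proved that a smooth proper rule that reads only the density at the observation is logarithmic. Parry, Dawid and Lauritzen allowed finitely many derivatives of the density [10], or its values on a neighborhood in a finite space [11]. Our losses may depend on samples arbitrarily far from the observation, and we assume no continuity. Frongillo, Kimpara and Waggoner [12] characterized proper sample-based losses on finite spaces. Those losses may compare samples with each other, as the energy score does.

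The losses on our lists have known ancestors. Composite likelihoods [13] are known to be proper [14]. The other two families contain the pseudospherical scores [7] and the ratios of Donsker and Varadhan [15], after a change of variables. Our contribution is that the lists are exhaustive.

The proof also borrows tools. As in [11], we write the loss as a gradient and use the symmetry of mixed derivatives. The signs of the coefficients in Theorem 1 come from the secret sharing argument of Ibinson, Linden and Winter [16], with the scheme of [17]. We also use differentiable product measures [18] and Minty's monotonicity argument [19].

## 3. Displacement losses

A trajectory is a point $x=(x_1,\dots,x_T)$ of $\mathcal X=(\mathbb R^d)^T$. **Throughout, $d\ge2$ and $T\ge1$.** The index $t\in[T]=\{1,\dots,T\}$ may also run over pairs of an agent and a time. For $A\subseteq[T]$, let $q_A(x_A)$ be the marginal of $q$ on the steps in $A$, with $q_\emptyset=\int q$. For $t\notin B$, put $q(x_t\mid x_B)=q_{B\cup\{t\}}/q_B$.

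To keep expected losses finite we fix a tail profile $w(x)=\prod_t w_0(|x_t|)$. We require that $\log w_0$ is Lipschitz and that every positive power of $w$ is integrable. An example is $w_0(r)=\mathrm e^{-r}$. Let $\mathcal P$ be the set of measurable probability densities $q$ with $cw\le q\le Cw$ for some constants $c,C>0$ depending on $q$.

**Definition 1 (Error law).** The error vector of a prediction $y$ is
$$\operatorname{err}(y,x)=(|y_1-x_1|,\dots,|y_T-x_T|).$$
The error law $\nu_{q,x}$ is the image of the measure $q(y)\,dy$ under $\operatorname{err}(\cdot,x)$.

**Definition 2 (Displacement loss).** A displacement loss is a function $S(q,x)=\Phi(\nu_{q,x})$, where $\Phi$ takes values in $[-\infty,\infty]$ and is Borel measurable for the weak topology. It is an *$N$-sample loss* if
$$S(q,x)=\mathbb E\,\psi\big(\operatorname{err}(Y_1,x),\dots,\operatorname{err}(Y_N,x)\big),\qquad Y_i\overset{\text{iid}}{\sim}q,\tag{1}$$
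for a Borel function $\psi$. We identify two losses if, for each $q\in\mathcal P$, they agree at almost every $x$.

MoN with average or final displacement has the form (1). So do its soft and top-$k$ variants, the miss rate with a distance threshold, and the negative log likelihood of a kernel density estimate with a fixed isotropic kernel.

**Definition 3 (Propriety).** Let $\beta>0$. A loss is *$\beta$-proper* if $\int w^\beta|S(q,\cdot)|<\infty$ for all $q\in\mathcal P$ and
$$\int q(x)^\beta S(q,x)\,dx\le\int q(x)^\beta S(q',x)\,dx\qquad\text{for all }q,q'\in\mathcal P.\tag{2}$$
It is *proper* if $\beta=1$, and *strictly proper* if in addition equality forces $q'=q$.

Thus, when the truth is $p\propto q^\beta$, the model $q$ minimizes the expected loss. The first theorem says when the truth itself is a minimizer.

**Theorem 1.** *The proper displacement losses are exactly the losses*
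$$S(q,x)=b-\sum_{B\subseteq[T]}\ \sum_{t\notin B}c_{t,B}\log q(x_t\mid x_B),\tag{3}$$
*with $b\in\mathbb R$ and all $c_{t,B}\ge0$.*

All proofs are in the supplementary material. For $T=1$ only $b-c\log q(x)$ remains. The loss is given the entire distribution of distances, and it must discard everything except the behavior at distance zero.

The reason is geometric. A proper loss is the gradient of a potential. The third derivative of this potential is a symmetric kernel in three points, and it does not change when one point is rotated about another. Such rotations connect any two triples that are off the diagonal, so the kernel is constant there.

The assumption $d\ge2$ is needed. On the line, $-\log\sum_{k\in\mathbb Z}q(x+k)$ is a proper displacement loss that is not of the form (3).

## 4. Displacement losses as metrics

A metric should not punish a model for making smaller errors. Call $S$ *monotone* if, for all $q,q'\in\mathcal P$, we have $S(q',x)\le S(q,x)$ at almost every $x$ where the errors under $q'$ can be coupled to be entrywise at most those under $q$.

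**Proposition 1.** *The monotone proper displacement losses are exactly the losses*
$$S(q,x)=b-\sum_{A\ne\emptyset}a_A\log q_A(x_A)\tag{4}$$
*with all $a_A\ge0$. Such a loss is strictly proper if and only if $a_{[T]}>0$.*

The metric recommended in [3] consists of the terms $A=\{t\}$. Thiede and Brahma pair it with MoN in order to test dependence between time steps without estimating the joint density. Proposition 1 shows that a monotone displacement loss identifies the joint distribution only if it contains the joint log likelihood.

## 5. Recovering the true density by compensation

### 5.1 Losses with an exact compensation

The compensation of [3] replaces the learned density $q$ by $q^\beta/\int q^\beta$, where $\beta$ is called $\bar k$. Condition (2) says that some minimizer is always mapped exactly to the truth.

**Theorem 2.** *(a) For $\beta\notin\{1,2\}$, the $\beta$-proper displacement losses are exactly*
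$$S(q,x)=b+\frac1{\beta-1}\sum_{A\subsetneq[T]}c_A\left(\frac{q_A(x_A)}{q(x)}\right)^{\beta-1},\qquad b\in\mathbb R,\ c_A\ge0.\tag{5}$$

*(b) The $2$-proper displacement losses are exactly*
$$S(q,x)=b+\frac{Kq(x)}{q(x)},\qquad Kq(x)=\int q(x+z)\,\kappa(dz).\tag{6}$$
*Here $b\in\mathbb R$, and $\kappa$ is a nonnegative Borel measure on $\mathcal X$ that is invariant under $O(d)^T$ and satisfies $\int w\,Kw<\infty$.*

The square root is therefore exceptional. It is the only power of the truth that is the minimizer of an infinite-dimensional family of displacement losses. One member is the expected average displacement error divided by $q(x)$.

The classical limits of MoN fit into these lists. For large $N$, the $r$-th power of the smallest average displacement behaves like a multiple of $q(x)^{-r/(dT)}$ [4, 5]. This is the term $A=\emptyset$ of (5) with $\beta=1+r/(dT)$. Its logarithm leads instead to the joint log likelihood [20]. We do not use these limits in the proofs.

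### 5.2 Finitely many samples

**Proposition 2.** *An $N$-sample loss that is $\beta$-proper for some $\beta>0$ is constant. Moreover, the sum of a proper displacement loss and a nonconstant $N$-sample loss is never proper.*

So no choice of $N$, of $\psi$ and of a fixed compensation exponent recovers every true density.

## 6. Application to trajectory prediction benchmarks

A benchmark might tolerate a small failure of propriety. Call (1) a *normalized metric* if $\psi$ takes values in $[0,1]$, is nondecreasing in each error, tends to $0$ as all errors decrease to $0$, and tends to $1$ as all errors tend to infinity. The miss rate and a clipped, rescaled MoN are examples.

Put $L(p,q)=\int p\,S(q,\cdot)$. The largest advantage of a wrong model over the truth is
$$\varepsilon(\psi)=\sup_{p,q\in\mathcal P}\big[L(p,p)-L(p,q)\big].$$
Let $\varepsilon_N$ be its infimum over all normalized metrics with $N$ samples.

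**Theorem 3.** *As $N\to\infty$,*
$$\varepsilon_N=\frac{1+o(1)}{\mathrm e\log N}.$$
*For the common choices $N=6$ and $N=20$, we have $\varepsilon_6>1/12$ and $\varepsilon_{20}>1/16$.*

Halving the worst-case advantage therefore requires roughly squaring the number of samples. The metric that attains the bound averages over very many distance scales and serves only to show sharpness.

## 7. Conclusion

Displacement errors lead to the true distribution only through a composite likelihood. A power correction adds just the two families of Theorem 2, and none of these losses can be computed from the errors of a fixed number of independent samples. An exact sample-based method must use further information, such as the distances between samples in the energy score. Our classification concerns losses that are proper on all of $\mathcal P$. It does not cover $d=1$, or losses that are proper only within a parametric or smooth class of densities.

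## 8. Supplementary Material

### 8.1 Proof of Theorems 1 and 2: sufficiency

Let $\kappa$ be as in (6), and let $\eta_n$ be the uniform density on $\{z:\max_t|z_t|\le1/n\}$. The function $\kappa*\eta_n$ depends only on $|z_1|,\dots,|z_T|$. Hence
$$(\eta_n*Kq)(x)=\int(\kappa*\eta_n)(y-x)\,q(y)\,dy$$
is a Borel function of $\nu_{q,x}$. So is its lower limit in $n$, which equals $Kq(x)$ almost everywhere by Lebesgue's differentiation theorem. If $\kappa$ is a point mass at zero in the steps of $A$ and Lebesgue measure in the others, then $Kq=q_A$. Thus (3), (5) and (6) are displacement losses. Their integrability follows from $cw\le q\le Cw$.

For (3), inequality (2) is Gibbs' inequality for each conditional density.

For (5), fix $x_A$ and let $r,r'$ be the conditional densities of the remaining steps under $q,q'$. Then
$$\int q^\beta(q'_A/q')^{\beta-1}\,dx_{A^c}=q_A^\beta\int r^\beta r'^{\,1-\beta}.$$
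By Jensen's inequality the last integral is at least $1$ for $\beta>1$ and at most $1$ for $\beta<1$. It equals $1$ when $q'=q$.

For (6), the measure $dx\,\kappa(dz)$ is symmetric in $x$ and $y=x+z$. So (2) follows from
$$q(x)^2\frac{q'(y)}{q'(x)}+q(y)^2\frac{q'(x)}{q'(y)}\ge2q(x)q(y).\qquad\square$$

### 8.2 Proof of Theorems 1 and 2: necessity

Let $S$ be a $\beta$-proper displacement loss.

#### Step 1. A potential

Let $\mathcal B$ be the Banach space with norm $\|f\|=\operatorname{ess\,sup}|f|/w$. The positive multiples of members of $\mathcal P$ form an open cone $\mathcal C\subset\mathcal B$. Extend $S$ to $\mathcal C$ by $S(u,x)=S(u/\int u,\,x)$. Define
$$G(u)=\inf_{q\in\mathcal P}\int u^\beta S(q,\cdot)\quad(0\le u\in\mathcal B),\qquad \Gamma(u,x)=\beta\,u(x)^{\beta-1}S(u,x)\quad(u\in\mathcal C).$$
In $\Gamma$ we take the version $u(x)=\liminf_n(\eta_n*u)(x)$. Then $\Gamma(u,x)$ is a Borel function of $\nu_{u,x}$, for every $x$. The map $(u,x)\mapsto\nu_{u,x}$ is continuous, which supplies the joint measurability used below. By (2), $G(u)=\int u^\beta S(u,\cdot)$ on $\mathcal C$. We need four facts.

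**(G1)** $G$ is homogeneous of degree $\beta$, and $H(p)=G(p^{1/\beta})$ is concave and superadditive. Also, $G$ is translation invariant. Indeed, if $\sigma$ is a translation or lies in $O(d)^T$, then it preserves $\mathcal P$ and $S(q\circ\sigma,x)=S(q,\sigma x)$.

**(G2)** If $0\le u\in\mathcal B$ and $r\in\mathcal C$, then $G\big((u^\beta+sr^\beta)^{1/\beta}\big)\to G(u)$ as $s\downarrow0$. Superadditivity gives the lower bound $G(u)+sG(r)$. Fixing $q$ in the infimum bounds the upper limit.

**(G3)** On $\mathcal C$, the function $G$ is locally Lipschitz and $\int w|\Gamma(u,\cdot)|$ is locally bounded. To see this, note that $H$ is an infimum of continuous linear functionals on $w^\beta L^\infty$. An upper semicontinuous concave function that is finite on an open subset of a Banach space is locally Lipschitz there [21]. Since $S(u,\cdot)$ is a supergradient of $H$ at $u^\beta$, its dual norm $\int w^\beta|S(u,\cdot)|$ is at most the local Lipschitz constant. Finally, $u\mapsto u^\beta$ is locally Lipschitz.

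**(G4)** For $u\in\mathcal C$ and $f\in\mathcal B$, the derivative of $s\mapsto G(u+sf)$ at $0$ equals $\int f\,\Gamma(u,\cdot)$ whenever it exists. This function lies below the differentiable function $s\mapsto\int(u+sf)^\beta S(u,\cdot)$ and touches it at $0$.

#### Step 2. Pivots

A *pivot* of a triple $(z_1,z_2,z_3)\in(\mathbb R^d)^3$ replaces one point $z_j$ by $z_i+R(z_j-z_i)$, where $i\ne j$ and $R\in SO(d)$. Pivots are linear and preserve volume.

**Lemma 1.** *A Schwartz distribution $\lambda$ on $(\mathbb R^d)^3$ that is invariant under all pivots is constant outside the diagonal $\{z_1=z_2=z_3\}$.*

*Proof.* Differentiation in $R$ gives $\Omega(z_j-z_i)\cdot\nabla_{z_j}\lambda=0$ for every skew-symmetric $\Omega$. For $z_j\neq z_i$, the vectors $\Omega(z_j-z_i)$ fill the hyperplane orthogonal to $z_j-z_i$. At a noncollinear triple, the two hyperplanes belonging to a given $j$ span $\mathbb R^d$. Near such a triple every partial derivative is therefore a smooth combination of these vector fields, and $\lambda$ is locally constant.

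In any triple off the diagonal, some point differs from both others. Since $d\ge2$, a pivot about that point makes the triple noncollinear. So $\lambda$ is locally constant on the whole complement of the diagonal, which is connected. $\square$

#### Step 3. Third derivatives on a grid

Let $v_0$ be obtained by averaging $w_0(|\cdot|)$ over each unit lattice cube of $\mathbb R^d$, and put $v(x)=\prod_tv_0(x_t)$. Then $v\in\mathcal C$.

For integers $m\ge1$ and $n\ge0$, the *grid* $(m,n)$ partitions $\mathbb R^d$ into the dyadic cubes of side $2^{-n}$ in $[-m,m)^d$ and one unbounded cell. Let $I$ be the set of cells. For $i\in I^T$, let $\rho_i$ be the restriction of $v$ to $i_1\times\dots\times i_T$, normalized to mass one. Put
$$u_\theta=\sum_i\theta_i\rho_i,\qquad g(\theta)=G(u_\theta).$$
We have $u_\theta\in\mathcal C$ exactly when all $\theta_i>0$. The spaces spanned by the $\rho_i$ increase with $m$ and $n$. Call their union $V$. A triple of cells is *mixed* if its entries are not all equal.

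**Lemma 2.** *On the open orthant, the distributional derivative $\partial_i\partial_j\partial_kg$ does not change when a mixed triple $(i_t,j_t,k_t)$ is replaced by another mixed triple.*

*Proof.* The idea is to smooth $G$ by a random perturbation and apply Lemma 1.

*Smoothing.* Choose a sequence $(e_l)$ in $\mathcal B$ with $\sum\|e_l\|\le1$, consisting of positive multiples of the following functions:

- the functions $\rho_i$;
- for each integer $M\ge1$, the real Fourier basis of $[-M,M]^{dT}$, extended by zero.

For each $M$, let the multipliers decay like a fixed power of the frequency. Put $J\gamma=\sum\gamma_le_l$, and let $W$ be the image under $J$ of the summable sequences. Then $W$ contains each $\rho_i$ and all test functions. More precisely, for smooth $f$ supported in $(-M,M)^{dT}$, Fourier expansion gives $f=J\gamma(f)$ with $\gamma(f)$ linear in $f$ and
$$|\gamma_l(f)|\le C_l\|f\|_{C^r},\qquad\sum_lC_l<\infty,\tag{7}$$
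where $r$ and $C_l$ may depend on $M$.

Let $\xi_l$ be independent variables with a common smooth density supported in $[-\delta,\delta]$, and let $\mu$ be their joint law. Put $U=u_\theta+\sum\xi_le_l$. Take $\theta$ near a fixed point of the open orthant and $\delta$ small, so that $U$ stays well inside a ball where the bounds of (G3) hold.

Differentiating the density factors of $\mu$ in up to three coordinates, with repetitions allowed, gives signed measures. Their total variations are bounded independently of the coordinates. By linearity this defines $\partial_{\gamma^1}\partial_{\gamma^2}\partial_{\gamma^3}\mu$ and the lower derivatives for summable sequences $\gamma^1,\gamma^2,\gamma^3$. For $f_a=J\gamma^a$, one integration by parts and (G4) give
$$\Lambda(f_1,f_2,f_3):=-\int G(U)\,d(\partial_{\gamma^1}\partial_{\gamma^2}\partial_{\gamma^3}\mu)=\int f_1(x)\int\Gamma(U,x)\,d(\partial_{\gamma^2}\partial_{\gamma^3}\mu)\,dx.\tag{8}$$
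The first expression is symmetric, and the second depends on $\gamma^1$ only through $f_1$. So $\Lambda$ is a well-defined symmetric trilinear form on $W$. In each argument separately, it is integration against a function in $L^1(w\,dx)$. Also,
$$\Lambda(\rho_i,\rho_j,\rho_k)=\partial_i\partial_j\partial_k\,g_\delta(\theta),\qquad g_\delta(\theta)=\int G(U)\,d\mu .$$
Since $g_\delta\to g$ locally uniformly as $\delta\to0$, it suffices to prove the claim for $\Lambda(\rho_i,\rho_j,\rho_k)$.

*Invariance.* By (7) and the Schwartz kernel theorem, $\Lambda$ defines a distribution on $\mathcal X^3$. Let $F(x,y)$ and $f_3=J\gamma^3$ be test functions, and put $\gamma^x=\gamma(F(x,\cdot))$ for a large $M$. Then
$$\Lambda(F\otimes f_3)=\int\!\!\int\Gamma(U,x)\,d(\partial_{\gamma^x}\partial_{\gamma^3}\mu)\,dx.\tag{9}$$
Indeed, by (7) and (G3) the right side converges absolutely and is continuous in $F$. It agrees with (8) when $F$ is a product.

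Suppose that $\nu_{F(x,\cdot),x}=0$ for every $x$. Fix $x$. Shifting $\xi$ by $s\gamma^x$, for small $s$, adds $sF(x,\cdot)$ to $U$. This leaves $\nu_{U,x}$, and hence $\Gamma(U,x)$, unchanged. The same shift transforms $\partial_{\gamma^3}\mu$ into
$$\partial_{\gamma^3}\mu-s\,\partial_{\gamma^x}\partial_{\gamma^3}\mu+O(s^2)$$
in total variation. This follows from Taylor's formula on each finite-dimensional marginal, where the remainder is at most $Cs^2\|\gamma^x\|_1^2\|\gamma^3\|_1$.

Therefore every bounded Borel function of $\Gamma(U,x)$ has integral zero against $\partial_{\gamma^x}\partial_{\gamma^3}\mu$. By truncation, the inner integral of (9) vanishes whenever it converges absolutely. So $\Lambda(F\otimes f_3)=0$.

Apply this to $F(x,y)=F_0(x,y)-F_0(x,y')$, where $F_0$ is a test function and $y'$ results from rotating $y_t$ about $x_t$ by a fixed $R$. The rotation preserves volume and error vectors, so the hypothesis holds. By symmetry, $\Lambda$ is invariant under all pivots in step $t$.

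*Return to the grid.* Let $f_1,f_2,f_3$ be products over the time steps of smooth probability densities, compactly supported in the interiors of the cells of $i,j,k$ respectively. Fixing their factors outside step $t$ leaves a pivot-invariant distribution on $(\mathbb R^d)^3$. If $(i_t,j_t,k_t)$ is mixed, the product of the three remaining factors has mass one and is supported off the diagonal.

By Lemma 1, $\Lambda(f_1,f_2,f_3)=\Lambda(f_1',f_2',f_3')$, where the primes replace the factors in step $t$ by ones for another mixed triple. Let $f_1\to\rho_i$ and $f_1'\to\rho_{i'}$, almost everywhere and boundedly in $\mathcal B$. Then do the same in the second argument, and then in the third. Dominated convergence in (8) preserves the equality at each stage. $\square$

#### Step 4. Solving on a grid

For $A\subseteq[T]$ and $\iota\in I^A$, consider the linear form
$$\ell_{A,\iota}(\theta)=\sum_{i:\,i_A=\iota}\theta_i .$$
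The tensors $\ell\otimes\ell$ are linearly independent. For $T=1$ they are the diagonal matrix units and the all-ones matrix, which are independent as soon as there are two cells. The general case follows by taking tensor products. The tensors $\ell^{\otimes3}$ are then independent too.

For $T=1$, the $\ell^{\otimes3}$ span the arrays that are constant on mixed triples. Taking tensor products again, Lemma 2 says that
$$D^3g=\sum_\ell\tau_\ell\,\ell^{\otimes3}.$$
Each $\tau_\ell$ is a linear combination of third derivatives of $g$, so it is a distribution that is homogeneous of degree $\beta-3$.

The tensor $D^4g=\sum_\ell(D\tau_\ell\otimes\ell)\otimes\ell^{\otimes2}$ is symmetric. By independence, each $D\tau_\ell\otimes\ell$ is symmetric, so $\tau_\ell$ has zero derivative along $\ker\ell$. Thus $\ell^{3-\beta}\tau_\ell$ is annihilated by the directions in $\ker\ell$ and by the Euler field $\theta\cdot\nabla$. These span all directions because $\ell(\theta)>0$. Hence $\tau_\ell$ is a constant multiple of $\ell^{\beta-3}$, and
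$$g=\sum_\ell a_\ell\,\phi(\ell)+\Pi,\qquad \phi(s)=\begin{cases}-s\log s,&\beta=1,\\ s^2\log s,&\beta=2,\\ s^\beta,&\text{otherwise,}\end{cases}\tag{10}$$
where $\Pi$ is a polynomial of degree at most two. Inserting (10) into $\theta\cdot\nabla g=\beta g$ and comparing degrees gives the following.

- If $\beta\notin\{1,2\}$, then $\Pi=0$.
- If $\beta=1$, then $\Pi$ is a linear form and $\sum a_\ell\ell=0$.
- If $\beta=2$, then $\Pi$ is a quadratic form and $\sum a_\ell\ell^2=0$, so all $a_\ell$ vanish.

By (G2), applied along $\theta_i(s)=(\theta_i^\beta+s)^{1/\beta}$, formula (10) holds on the closed orthant with $\phi(0)=0$.

#### Step 5. The coefficients when $\beta\ne2$

Fix $n$. Restrict $\theta$ to a product of sets of bounded cells, with at least two cells in each step. Then (10) becomes an expansion of the same kind, and its surviving coefficients are unchanged. That expansion is unique, because $\phi'''\ne0$ and the $\ell^{\otimes3}$ are independent.

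So the coefficients that involve only bounded cells do not depend on $m$. By translation invariance, these $a_\ell$ depend only on $A$, and these coefficients of $\Pi$ are all equal. On a product $\iota$ of bounded cells we have $\ell_{A,\iota}(\theta)=2^{-nd|A|}(u_\theta)_A$. After renaming constants, we obtain
$$G(u)=b\int u+\sum_{A\subseteq[T]}a_A\int\phi(u_A)\,dx_A\tag{11}$$
for compactly supported step functions $u\ge0$ of mesh $2^{-n}$. The term $A=\emptyset$ means $a_\emptyset\phi(\int u)$. The formula for a finer mesh also holds on a coarser one, so by uniqueness the constants do not depend on $n$. We have $\sum_Aa_A=0$ if $\beta=1$, and $b=0$ otherwise.

Now let $u\in V\cap\mathcal C$, and let $i$ consist of bounded cells. The derivative $\partial_ig$ involves only the coefficients just identified. By (G4), the average of $\Gamma(u,\cdot)$ over $i$ is the value of $b+\sum_Aa_A\phi'(u_A)$ there. This holds on all larger and finer grids, so the two functions agree almost everywhere. Hence $S=S^*$ on $V\cap\mathcal C$, where
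$$S^*(u,\cdot)=b-\sum_Aa_A\log u_A\quad(\beta=1),\qquad S^*(u,\cdot)=\sum_Aa_A(u_A/u)^{\beta-1}\quad(\beta\ne1).$$

*Signs for $\beta=1$.* We follow [16]. Let $\mathcal U$ be a family of nonempty subsets of $[T]$ that is closed under taking supersets. Take independent fair bits $r_B$ for $B\notin\mathcal U$, and let $\zeta$ be their sum modulo two. Put $Z_t=(r_B)_{B\not\ni t}$. If $A\in\mathcal U$, then $Z_A$ contains every bit and determines $\zeta$. If $A\notin\mathcal U$, then $Z_A$ misses $r_A$ and is independent of $\zeta$.

Identify the values of $Z_t$ with distinct unit cubes. Let $u^0,u^1$ be the step densities describing $Z$ given $\zeta=0,1$. Concavity and (11) give
$$0\le G\Big(\frac{u^0+u^1}2\Big)-\frac{G(u^0)+G(u^1)}2=\sum_Aa_A\,\mathrm I(\zeta;Z_A)=\log2\sum_{A\in\mathcal U}a_A,$$
where $\mathrm I$ is mutual information.

Every nondecreasing set function is a constant plus a nonnegative combination of indicators of such families. Since $\sum_Aa_A=0$, the vector $a$ has a nonnegative inner product with every such function. By Farkas' lemma,
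$$a=\sum_{t\notin B}c_{t,B}\,(\delta_{B\cup\{t\}}-\delta_B),\qquad c_{t,B}\ge0,$$
where $\delta_B$ is the unit vector indexed by $B$. So $S^*$ has the form (3).

*Signs for $\beta\notin\{1,2\}$.* Fix $A\ne[T]$ and $t\notin A$. Take two products of dyadic cubes that are disjoint in step $t$ and identical in the other steps. Let both have volume $\omega_s$ in step $s$. Superadditivity and (11), applied to their indicators, give
$$(2^\beta-2)\sum_{B\not\ni t}a_B\prod_{s\notin B}\omega_s^{\beta-1}\ge0.$$
Divide by $\prod_{s\notin A}\omega_s^{\beta-1}$. Let $\omega_s^{\beta-1}$ tend to $0$ for $s\in A$ and to $\infty$ for $s\notin A$. Only the term $B=A$ survives, so $(\beta-1)a_A\ge0$. Thus $S^*$ has the form (5), with constant term $a_{[T]}$.

#### Step 6. The kernel when $\beta=2$

By Step 4, there is a symmetric bilinear form $Q$ on $V$ with $G(u)=Q(u,u)$ for $u\ge0$. By (G4),
$$Q(f,u)=\int f\,u\,S(u,\cdot)\qquad(f\in V,\ u\in V\cap\mathcal C).\tag{12}$$
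Apply this to $u=v$ and $u=v+sf'$ for small $s$, and use (G3). It follows that $Q(\cdot,f')$ is integration against a function in $L^1(w\,dx)$ for every $f'\in V$, and that $|Q(f,f')|\le C\|f\|\|f'\|$.

Let $D,D'$ be dyadic cubes of $\mathcal X$ with the same side length, at most one. If they are disjoint, superadditivity gives $Q(1_D,1_{D'})\ge0$. Next let $f=\sum\pm1_D$, summed with independent fair signs over the cubes of this size in the unit cube. Translation invariance gives $\mathbb E\,Q(f,f)=Q(1_D,1_D)/|D|$. So $|Q(1_D,1_D)|\le C_0|D|$ with $C_0$ independent of $D$.

The form $Q_+(f,f')=Q(f,f')+C_0\int ff'$ is therefore nonnegative on all pairs of cube indicators. Riemann sums turn it into a positive functional on $C_c(\mathcal X^2)$, and hence into a Radon measure $\pi$. Since $Q_+$ is integration against a locally integrable function in each argument, thin neighborhoods of cube faces have small mass. Thus $\pi(D\times D')=Q_+(1_D,1_{D'})$.

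The measure $\pi$ is symmetric. It is invariant under simultaneous dyadic translations of both variables, and by continuity under all simultaneous translations. By uniqueness of Lebesgue measure, it equals $dx\,\kappa(dz)$ in the coordinates $(x,z)=(x,y-x)$, for a Radon measure $\kappa\ge0$.

So $K1_D$ is the function that represents $Q_+(\cdot,1_D)$. For $u\in V\cap\mathcal C$, (12) and the symmetry of $\pi$ give
$$\int_Du\,\big(S(u,\cdot)+C_0\big)=Q_+(u,1_D)=\int u\,K1_D=\int_DKu.$$
Hence $S=S^*$ on $V\cap\mathcal C$, where $S^*(u,\cdot)=Ku/u-C_0$. Taking $u=v$ shows that $\int w\,Kw<\infty$.

#### Step 7. All densities

In each case, dominated convergence shows that $\int u^\beta S^*(u',\cdot)$ is continuous when $u$ and $u'$ converge almost everywhere between fixed positive multiples of $w$. Every $u\in\mathcal C$ is such a limit of functions $u_n\in V\cap\mathcal C$. For instance, average $u$ over the bounded product cells of the grid $(n,n)$ and use $v$ elsewhere.

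Fix $q\in\mathcal P$. Adding two instances of (2) gives
$$\int(u_n^\beta-q^\beta)\big(S^*(u_n,\cdot)-S(q,\cdot)\big)\le0.$$
In the limit this holds with any $u\in\mathcal C$ in place of $u_n$. Choose $u^\beta=q^\beta(1+sf)$ with $f$ bounded, divide by $s$, and let $s\downarrow0$. We get
$$\int q^\beta f\,\big(S^*(q,\cdot)-S(q,\cdot)\big)\le0.$$
Since $f$ is arbitrary, $S(q,\cdot)=S^*(q,\cdot)$ almost everywhere.

Finally, let $\beta=2$ and $\sigma\in O(d)^T$. The identity $S(q\circ\sigma,x)=S(q,\sigma x)$ gives $K(f\circ\sigma)=(Kf)\circ\sigma$ for $f\in\mathcal C$, and by linearity for $f\in C_c(\mathcal X)$. For the latter, both sides are continuous. Evaluation at $0$ shows that $\kappa$ is invariant under $\sigma$. $\square$

### 8.3 Proof of Proposition 1

Loss (4) with $a_A\ge0$ is proper by Gibbs' inequality. It is monotone because $q_A(x_A)$ is almost everywhere a constant times
$$\lim_{r\downarrow0}r^{-d|A|}\Pr\big(|Y_t-x_t|\le r\text{ for all }t\in A\big),\qquad Y\sim q.$$

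Conversely, Theorem 1 gives (4) with real coefficients. Fix $A\ne\emptyset$. In $\mathbb R^d$, let $D_r$ be the ball of radius $r<1/2$ about $0$, and let $D$ be a unit ball centered at distance $3$ from $0$. Let $f$ and $f'$ be the uniform densities on $D^T$ and on $D_r^A\times D^{A^c}$. Put
$$q^0=\frac{w}{\int w},\qquad s=|D_r|^{|A|},\qquad q=\frac{q^0+sf}{1+s},\qquad q'=\frac{q^0+sf'}{1+s}.$$

For $x\in D_r^T$, the errors under $q'$ can be coupled below those under $q$. For such $x$ and $B\ne\emptyset$, we have $f_B(x_B)=0$. Also, $sf'_B(x_B)$ equals $|D_r|^{|A|-|B|}$ if $B\subseteq A$ and vanishes otherwise. So as $r\to0$, uniformly on $D_r^T$,
$$S(q',x)-S(q,x)\to-a_A\log\big(1+1/q^0_A(0)\big).$$
Monotonicity forces $a_A\ge0$.

If $a_{[T]}>0$, Gibbs' inequality gives strict propriety. If $a_{[T]}=0$, add to $q$ a small multiple of $\prod_tf_t(x_t)$, where each $f_t$ is a nonzero test function with integral zero. This changes $q$ but not the loss. $\square$

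### 8.4 Proof of Proposition 2

We use the observation from [12] that the expectation (1) is polynomial in the model. Members of $\mathcal P$ have bounded ratios. So wherever $S(q,x)$ is finite, $s\mapsto S(q+sf,x)$ is a polynomial along any segment in $\mathcal P$. For almost every $x$, it agrees with the classified formula at all rational $s$, and hence along the whole segment.

Let $\beta=1$ and write the loss as (4) with real coefficients. Suppose that $A$ is maximal among the sets with $a_A\ne0$. Take $f=\prod_tf_t$, with nonzero test functions $f_t$ of integral $0$ for $t\in A$ and of integral $1$ otherwise. Then $f_B=0$ unless $B\supseteq A$. The only term that varies is $-a_A\log(q_A+sf_A)$, which is not polynomial where $f_A\ne0$. So the loss is constant. This argument does not use the signs of the coefficients. It therefore applies to the difference of two proper losses, which proves the second assertion.

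For $\beta\notin\{1,2\}$, let every $f_t$ have integral zero. Then (5) equals $b+C(x)(q+sf)^{1-\beta}$, where $C(x)\ne0$ unless all $c_A$ vanish. This is not polynomial where $f\ne0$.

For $\beta=2$, let $D$ be a cube, let $q'\propto q+1_D$, and put $f=q'-q$. Outside $D$ we have $f\ne0$, so $(Kq+sKf)/(q+sf)$ is polynomial there only if it is constant in $s$. Comparing $s=0$ and $s=1$ gives $K1_D=0$ almost everywhere outside $D$. Since $D$ is arbitrary, $\kappa$ is concentrated at $0$ and (6) is constant. $\square$

### 8.5 Proof of Theorem 3

*Lower bound.* For $H\subseteq[N]$, evaluate $\psi$ with all errors of the samples in $H$ equal to $\delta$ and all other errors equal to $R$. Let $\psi_H$ be the limit as first $\delta\downarrow0$ and then $R\uparrow\infty$. Both limits exist by monotonicity. Put
$$F(s)=\sum_Hs^{|H|}(1-s)^{N-|H|}\psi_H.$$
Then $F(1)=0$ and $F(s)\ge(1-s)^N\ge1-Ns$.

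Given finite probability vectors $(p_i)$ and $(q_i)$, spread their masses uniformly over clusters $B(z_i,\delta)^T$. The resulting densities are total variation limits of members of $\mathcal P$. First take the centers $z_i$ far apart, and then take $\delta$ small. By monotonicity, $\psi$ is then almost surely as close as we like to $\psi_H$, where $H$ is the set of samples in the cluster of $x$. Hence
$$\varepsilon(\psi)\ge\sum_ip_i\big(F(p_i)-F(q_i)\big).\tag{13}$$

For integers $M<M'$, let $q$ be uniform on $M$ clusters. Let $p$ give mass $1/M'$ to each of them and spread the rest evenly over more and more further clusters. The further clusters contribute nothing to (13) in the limit, since $F$ is continuous at $0$. So
$$F(1/M')-F(1/M)\le\varepsilon(\psi)\,M'/M.$$
Summing along integers $1=M_0<\dots<M_J$ gives
$$1-\frac N{M_J}\le\varepsilon(\psi)\sum_{j=1}^J\frac{M_j}{M_{j-1}}.$$
Take $M_j=\lceil\mathrm e^j\rceil$ and $J=\lceil\log N+\log\log N\rceil$. The sum is at most $\mathrm eJ+O(1)$, which proves the asymptotic lower bound. Taking $M_j=3^j$ with $J=3$ and $J=4$ gives $\varepsilon_6\ge7/81>1/12$ and $\varepsilon_{20}\ge61/972>1/16$.

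*Upper bound.* Measure distance by $\max_t|y_t-x_t|$, and let $n_j$ be the number of samples within distance $2^j$ of $x$. For integers $1\le m<N$ and $J\ge1$, define the normalized metric
$$\psi=\frac1J\sum_{j=1}^J\frac{\log\big(N/\max(n_j,m)\big)}{\log(N/m)}.$$

Replace $p$ and $q$ by the empirical measures of $M$ independent draws each. Resampling has the original law when no index repeats. So in expectation this changes $L(p,p)-L(p,q)$ by at most $N(N+1)/M$.

The $2M$ points determine at most $2M^2$ distances. For all but $2M^2$ values of $j$, no distance lies in $(2^j,2^{j+1}]$. For these $j$, being within distance $2^j$ is an equivalence relation on the points. Let its classes have masses $p_i$ and $q_i$. When $x$ lies in class $i$, the count $n_j$ is binomial with parameter $p_i$ or $q_i$, according to the model.

For $Z\sim\operatorname{Bin}(N,s)$, put $a=\max(Z,m)$ and $a_0=\max(Ns,m)$. Then $\mathbb E(a-a_0)^2\le Ns\le a_0$. The inequality $|\log(a/a_0)|\le|a-a_0|/\sqrt{aa_0}$ gives $\mathbb E|\log(a/a_0)|\le m^{-1/2}$. So the advantage in the $j$-th term, multiplied by $\log(N/m)$, is at most
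$$\frac2{\sqrt m}+\sum_ip_i\log\frac{\max(Nq_i,m)}{\max(Np_i,m)}\le\frac2{\sqrt m}+\sum_{i:\,q_i>p_i>0}p_i\log\frac{q_i}{p_i}\le\frac2{\sqrt m}+\frac1{\mathrm e},$$
where the last step uses $\log s\le s/\mathrm e$. Each exceptional term has advantage at most $1$. Altogether,
$$\varepsilon(\psi)\le\frac{1/\mathrm e+2/\sqrt m}{\log(N/m)}+\frac{2M^2}J+\frac{N(N+1)}M.$$
The choice $m=\lceil\log N\rceil$, $M=N^3$ and $J=N^7$ gives $\varepsilon_N\le(1+o(1))/(\mathrm e\log N)$. $\square$
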